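# SHARP CONDITIONS FOR CONSISTENCY OF MAXIMUM LIKELIHOOD IN LOCATION-SCALE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Suppose $X_i$ are i.i.d. with density $f$ on $\mathbf R^d$, and the likelihood is maximized over the location-scale family, or the full affine family, generated by $f$. Let $f$ have modulus of continuity $O(\omega)$ and tail probabilities $O(\tau)$, with $\omega$ concave and $\tau$ nonincreasing. We show that maximum likelihood is strongly consistent for every such $f$ if and only if

$$\sup_{C\ge1}\ \liminf_{r\to\infty}\ \frac{-\log\omega(\tau(r)^C)}{\log r}>d.$$

In particular, Hölder continuity of any order and a moment of any positive order suffice. On the line, our counterexamples satisfy the hypotheses of the location-scale theorem of Zaman (1991), which is therefore false. For linear regression with design in general position, and error densities with a given Hölder order and a given finite moment, we find the exact worst-case growth of the likelihood as the scale tends to zero. This determines how many observations guarantee that a maximum exists almost surely. For location and scale of Lipschitz densities with a finite mean, the number is seven.

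*AMS subject classifications.* Primary 62F12; secondary 62F10, 62J05.

*Key words and phrases.* Strong consistency, location-scale parameters, unbounded likelihood, truncated expectations, modulus of continuity.

**1. Introduction.** Let $X,X_1,X_2,\dots$ be i.i.d. with a continuous density $f$ on $\mathbf R^d$. For $\theta=(A,v)$ with $A$ invertible, define $f_\theta(x)=|\det A|\,f(Ax+v)$. The parameter set $\Theta$ is a closed subset of $GL_d(\mathbf R)\times\mathbf R^d$ containing $(tI,v)$ for all $t>0$ and $v\in\mathbf R^d$. The smallest choice gives the location-scale family, with scale $\sigma=1/t$ and location $-v/t$. The largest gives the full affine family. Put

$$L_n(\theta)=\prod_{i=1}^nf_\theta(X_i),\qquad y(x,\theta)=\log\frac{f_\theta(x)}{f(x)},\qquad S_n(y,\theta)=\frac1n\sum_{i=1}^ny(X_i,\theta).$$

Let $\Theta_0=\{\theta:f_\theta=f\}$, which in the location-scale family is the single point $(I,0)$. We will say that maximum likelihood is *consistent* if $L_n$ almost surely attains its maximum for all large $n$, and $\limsup_n\sup_GS_n<0$ almost surely for each closed $G$ disjoint from $\Theta_0$. Our aim is to find how much must be assumed about $f$ for this to hold.

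Zaman (1991) studied such suprema through the truncated expectations $T_m(y,\theta)=\mathbf E\max(y(X,\theta),-m)$. For globally dominated functions which admit a discrete approximation and satisfy some regularity conditions, he gave the formula

$$\lim_{n\to\infty}\sup_{\theta\in G}S_n(y,\theta)=\lim_{m\to\infty}\sup_{\theta\in G}T_m(y,\theta).\tag{1}$$

He applied it, after a normalization due to Huber (1967), to location and scale on the line. His Theorem 6 asserts consistency when $f$ is bounded and upper semicontinuous, has finite entropy, and satisfies

$$\lim_{t\to\infty}\inf_v\mathbf P\{tf(tX+v)<t^{-\alpha}\}>0\quad\text{for some }\alpha>0.\tag{2}$$

He also suggested that some version of (2) is necessary. We show in Section 2 that (2) is neither sufficient nor necessary.

The established hypothesis for densities of general shape is the pointwise bound

$$f(x)=O(|x|^{-d-\alpha})\quad\text{for some }\alpha>0.\tag{3}$$

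For $d=1$ see Pitman (1979, Chapter 8) and, for mixtures, Tanaka and Takemura (2006) and Liu, Li, Liu and Pu (2019). This bound excludes narrow peaks in the tails, and it can fail even for a Lipschitz density with finite variance.

Our main result says which peaks can be tolerated. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and zero only at $0$. Let $\tau:(0,\infty)\to(0,1]$ be nonincreasing with limit $0$. Define $\mathscr F(\omega,\tau)$ to be the set of densities $f$ for which there is a constant $K$ with

$$|f(x)-f(x')|\le K\omega(|x-x'|),\qquad\mathbf P(|X|>r)\le K\tau(r)$$

for all $x,x',r$. These densities are uniformly continuous, so they are bounded and vanish at infinity. Set

$$\lambda=\sup_{C\ge1}\ \liminf_{r\to\infty}\ \frac{-\log\omega(\tau(r)^C)}{\log r}.$$

Theorems 1 and 2 show that maximum likelihood is consistent throughout $\mathscr F(\omega,\tau)$ if and only if $\lambda>d$. Three cases, stated for large $r$ and small $\delta$, are as follows.

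| Given | Consistency holds throughout the class if and only if |
|---|---|
| $\tau(r)=r^{-p}$, $p>0$ | $\omega(\delta)=O(\delta^\gamma)$ for some $\gamma>0$ |
| $\omega(\delta)=\delta^\gamma$, $0<\gamma\le1$ | $\tau(r)=O(r^{-p})$ for some $p>0$ |
| $\tau(r)=e^{-r^\beta}$, $\omega(\delta)=(\log(1/\delta))^{-s}$ | $\beta s>d$ |

For location and scale on the line with $\lambda<1$, Theorem 3 gives a density for which the maximum exists from the third observation on, while the estimated scale tends to zero. Theorem 4 treats a fixed sample in linear regression. It gives the exact sample size at which Hölder continuity and a moment guarantee that the maximum exists.

**2. Consistency with dominated blocks.** We write $\theta\to\infty$ when $\theta$ leaves every compact subset of $\Theta$. The following lemma is the argument of Wald (1949), applied to blocks of observations as in Kiefer and Wolfowitz (1956) and Perlman (1972).

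LEMMA 1. *Let $f$ be bounded and continuous with $\mathbf E\log(1+|X|)<\infty$. Then $\mathbf E|\log f(X)|<\infty$. Suppose $H\subset\Theta$ is closed and, for some $k$,*

$$\mathbf E\sup_H\log^+L_k<\infty,\qquad L_k(\theta)\to0\ \text{ as }\theta\to\infty\text{ in }H,\ \text{almost surely}.\tag{4}$$

*Then $\limsup_n\sup_GS_n\le0$ almost surely for each closed $G\subset H$, with strict inequality if $G\cap\Theta_0=\emptyset$. If $H=\Theta$, maximum likelihood is consistent.*

PROOF. For $g(x)=(1+|x|)^{-d-1}$ we have $\mathbf E\log^+(g(X)/f(X))\le\int g<\infty$, which gives the first assertion.

For $V\subset H$ put $e(V)=\mathbf E\sup_VS_k\in[-\infty,\infty)$. Now $S_n$ is the average of the versions of $S_k$ computed from all $k$-subsets of the sample. A $U$-statistic with integrable kernel converges almost surely to its mean [Hoeffding (1961)]. Truncating the kernel $\sup_VS_k$ from below, we obtain $\limsup_n\sup_VS_n\le e(V)$.

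By (4) and monotone convergence, $e(H\setminus H_0)<0$ for some compact $H_0\subset H$. Likewise $e(V)$ decreases to $\mathbf Ey(X,\theta)$ as a neighborhood $V$ shrinks to $\theta$. This limit is $0$ on $\Theta_0$ and negative elsewhere. Covering $G\cap H_0$ by finitely many small neighborhoods proves both inequalities. If $H=\Theta$, the supremum of $L_n$ outside $H_0$ is eventually less than $L_n(I,0)$, so the maximum is attained in $H_0$. □

REMARK. If $f$ also vanishes at infinity, (4) holds for every $k$ on $H=\{\theta\in\Theta:\|A\|\le R\}$, where $\|A\|$ is the operator norm. Indeed $f_\theta$ is uniformly bounded there, and $\theta\to\infty$ forces $|\det A|^{-1}+|v|\to\infty$. Thus only small scales cause trouble.

We now give two examples for location and scale on the line. Both are bounded and Lipschitz with a logarithmic moment, and hence have finite entropy.

EXAMPLE 1. *Condition (2) is not sufficient.* Take

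$$f(x)=\frac{c\max(\cos x,0)}{(e+|x|)\log^3(e+|x|)}.$$

By the Riemann–Lebesgue lemma, $tX+v$ modulo $2\pi$ tends to the uniform law as $t\to\infty$, uniformly in $v$. So $\mathbf P\{f(tX+v)=0\}\to1/2$ uniformly in $v$, and the probability in (2) is bounded away from zero. For every $\alpha>0$ its infimum over $v$ tends to $1/2$, as one sees by taking $v=0$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $t$ with $\cos t(X_i-X_1)\ge1/2$ for all $i\le n$. For these $t$, $L_n(t,-tX_1)$ is at least a constant multiple of $t/(\log t)^{3(n-1)}$. The likelihood is unbounded for every $n$. Oscillating parametric densities also serve as examples in Bariletto, Flores and Walker (2025).

EXAMPLE 2. *Condition (2) is not necessary.* Let $M_l=e^{l^2}$, $R_l=e^{l^2-l}$, $W_l=[M_l-R_l,M_l+R_l]$ and

$$f(x)=\sum_{l\ge1}2^{-l}R_l^{-1}\bigl(1-|x-M_l|/R_l\bigr)^+.$$

At $(t,v)=(R_l/l,M_l)$ we have $f_\theta(x)\ge2^{-l-1}/l$ for $|x|\le l/2$. This eventually exceeds $t^{-\alpha}$, so (2) fails.

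We verify (4) on $\Theta$ with $k=3$. Let $\Delta$ and $\Delta'$ be the largest and smallest distances among $X_1,X_2,X_3$. Suppose $L_3(\theta)>0$, and let $W_l$ be the last interval containing one of the points $tX_i+v$. If it contains all three, then $t\Delta\le2R_l$, so $L_3\le(2^{1-l}/\Delta)^3$.

Otherwise $l\ge2$ and the remaining points lie in $[0,2R_l]$. Then $t\Delta'\le2R_l$ and $M_l/2\le t\Delta\le2M_l$. Hence the event $B_l=\{\Delta'\le4e^{-l}\Delta\}$ occurs, and $L_3\le(2M_l/\Delta)^3$. Since

$$\mathbf P(B_l)\le\mathbf P(\Delta'\le4e^{-l/2})+\mathbf P(\Delta>e^{l/2})=O\bigl(2^{-\sqrt{l/2}}\bigr),$$

the bound $3\log^+(2/\Delta)+3\sum_ll^2I\{B_l\}$ for $\sup\log^+L_3$ is integrable.

If $\theta\to\infty$ with $L_3$ bounded away from zero, then $t$ is bounded away from zero and so $l\to\infty$. Almost surely only finitely many $B_l$ occur. The first bound then gives $L_3\to0$, a contradiction. Thus maximum likelihood is consistent.

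**3. Consistency above the threshold.** Without (3), a small scale can carry observations onto distant peaks of $f$. We show that, with high probability, it cannot do so for more than a fixed number of the observations in a block.

THEOREM 1. *If $\lambda>d$, maximum likelihood is consistent for every $f\in\mathscr F(\omega,\tau)$.*

PROOF. There are $C\ge1$ and $\alpha>0$ with $\omega(\tau(r)^C)\le r^{-d-\alpha}$ for large $r$. Concavity gives $\omega(\delta)\ge\omega(1)\delta$ for $\delta\le1$. Hence $\tau(r)\le r^{-p}$ for large $r$, where $p=d/C$. In particular $X$ has a logarithmic moment.

Choose $0<\eta\le\min(1/2,p/4)$ with $(1-\eta)(d+\alpha)\ge d+2\eta$. For $R=2^j$ define

$$\Theta(R)=\{\theta\in\Theta:R\le\|A\|<2R\},\qquad r=R^{1-\eta},\qquad\rho=\tau(r).$$

For large $R$,

$$\omega(\rho^C)\le R^{-d-2\eta},\qquad R\le\rho^{-2/p},\qquad R^\eta\le\rho^{-1/2}.\tag{5}$$

Constants below do not depend on $R$.

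LEMMA 2. *There exist an integer $m$ and $\zeta>0$ such that*

$$\mathbf P\{\text{for some }\theta\in\Theta(R),\ f_\theta(X_i)>R^{-\eta}\text{ for all }i\le m\}=O(R^{-\zeta}).$$

PROOF. Let $Q$ be the ball about $0$ of radius $s=R^{\eta/(2d)}$, so that $\mathbf P(X\notin Q)=O(s^{-p})$. Call $x\in Q$ *central* for $\theta$ if $|Ax+v|\le2r$. Call it *remote* if $|Ax+v|>2r$ and $f_\theta(x)>R^{-\eta}$.

Let $w$ be a unit right singular vector of $A$ for the singular value $\|A\|$. Any two central points satisfy $|w\cdot(x-x')|\le4R^{-\eta}$. Approximating $w$ within $R^{-\eta}/s$, we see that all central points lie in one of a fixed family of $O((sR^\eta)^d)$ slabs of width $7R^{-\eta}$. The part of each slab inside $Q$ has probability $O(s^{d-1}R^{-\eta})=O(R^{-\eta/2})$. Thus the probability that $2d+2$ given observations are all central for some $\theta\in\Theta(R)$ is

$$O\bigl(R^{\eta(d+1/2)}R^{-\eta(d+1)}\bigr)=O(R^{-\eta/2}).$$

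Next let $x$ be remote for $\theta$ and put $z=Ax+v$. Then $f(z)>h=(2R)^{-d}R^{-\eta}$. By (5), for large $R$ we have $f\ge f(z)/2$ on the ball of radius $\delta=\rho^C$ about $z$. This ball has probability at least a constant multiple of $h\delta^d$, and at most $K(|z|/2)^{-p}$. So $|z|=O((h\delta^d)^{-1/p})$. Also $|\det A|\ge R^{-\eta}/\sup f$. By (5) again, every $\theta\in\Theta(R)$ having a remote point satisfies

$$\max\bigl(\|A\|,\ |v|,\ |\det A|^{-1}\bigr)\le\rho^{-C_1}.$$

Take a net in this set of parameters whose mesh is a sufficiently high fixed power of $\rho$. It has at most $\rho^{-C_2}$ elements. Each $\theta$ in the set has a neighbor $\tilde\theta=(\tilde A,\tilde v)$ in the net with

$$|\det\tilde A|\ge|\det A|/2,\qquad\sup_{x\in Q}|\tilde Ax+\tilde v-Ax-v|\le\delta.$$

All remote points of $\theta$ therefore belong to

$$E(\tilde\theta)=\{x:|\tilde Ax+\tilde v|>r,\ f_{\tilde\theta}(x)>R^{-\eta}/4\}.$$

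The integral of $f_{\tilde\theta}$ over $E(\tilde\theta)$ is at most $\mathbf P(|X|>r)\le K\rho$. Hence this set has Lebesgue measure at most $4KR^\eta\rho\le4K\rho^{1/2}$. Fix an integer $m'\ge2C_2+2$. The probability that $m'$ given observations are all remote for some $\theta\in\Theta(R)$ is

$$O(\rho^{-C_2+m'/2})=O(\rho)=O(R^{-p/2}).$$

Take $m=2d+2+m'$. On the event of the lemma, either an observation falls outside $Q$, or $2d+2$ are central, or $m'$ are remote. This proves the lemma. □

Returning to the theorem, choose an integer $k\ge m+(dm+1)/\eta$. Let $B_j$ be the event that, for some $\theta\in\Theta(2^j)$, at least $m$ of $X_1,\dots,X_k$ satisfy $f_\theta(X_i)>R^{-\eta}$. Lemma 2 gives $\sum_jj\mathbf P(B_j)<\infty$. We always have $\log^+L_k=O(j)$ on $\Theta(2^j)$, while off $B_j$,

$$\sup_{\Theta(R)}L_k=O\bigl(R^{dm}R^{-\eta(k-m)}\bigr)=O(1/R).$$

These bounds, the Borel–Cantelli lemma and the remark after Lemma 1 establish (4) on $\Theta$. □

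**4. Unbounded likelihoods at and below the threshold.** The condition of Theorem 1 cannot be weakened.

THEOREM 2. *If $\lambda\le d$, there is $f\in\mathscr F(\omega,\tau)$ with finite entropy such that, for every $n$ and all $x_1,\dots,x_n$,*

$$\limsup_{t\to\infty}\ \sup_v\prod_{i=1}^nt^df(tx_i+v)=\infty,$$

*although*

$$\lim_{t\to\infty}\inf_v\mathbf P\{f(tX+v)=0\}=1.\tag{6}$$

PROOF. We use a thin set containing a translate of every sample of a given size. The idea goes back to Erdős and Kakutani (1957); here we need control of the width of its pieces.

LEMMA 3. *For an integer $l\ge1$ and $0<\rho\le1/4$, there is $\varphi:\mathbf R\to[0,1]$ with Lipschitz constant at most $\rho^{-l}$ and the following properties. The set $\{\varphi>0\}$ fills at most a fraction $8l\rho$ of any interval of length at least $1$. For any reals $s_1,\dots,s_l$ there is $|u|\le1$ with $\varphi(s_j+u)=1$ for all $j$.*

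PROOF. For $j\le l$, take the function which is $1$ within distance $\rho^j$ of the lattice $\rho^{j-1}\mathbf Z$, is $0$ beyond distance $2\rho^j$, and is linear in between. It is positive on a fraction $4\rho$ of each period. Let $\varphi$ be the maximum of these $l$ functions.

Choose successively $|u_j|\le\rho^{j-1}/2$ so that $s_j+u_1+\dots+u_j\in\rho^{j-1}\mathbf Z$. Since $\sum_{i>j}|u_i|\le\rho^j$ for $j\ge0$, we may take $u=\sum_ju_j$. □

LEMMA 4. *For $l\ge1$ let $r_l\ge4$ and $0<8l\rho_l\le2^{-l}$, and let $\varphi_l$ be the function of Lemma 3 for $(l,\rho_l)$, applied to the first coordinate. Suppose $g_l\ge0$ vanishes outside $\{z:|z|<r_l,\ \varphi_l(z)>0\}$ and*

$$|g_l(z)-g_l(z')|\le2^{1-l}\omega(|z-z'|),\qquad\int g_l\le\frac{2^{-l-1}\tau(r_l)}{\log(1+r_l^2)}.\tag{7}$$

*Let $f_0$ be a Lipschitz density with compact support. Then for some $c\in[1/2,1]$, $f=cf_0+\sum_lg_l$ belongs to $\mathscr F(\omega,\tau)$, satisfies (6), and has*

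$$\mathbf E\log(1+|X|^2)\le\frac12+\int f_0(z)\log(1+|z|^2)\,dz.$$

PROOF. The $g_l$ have total mass at most $1/2$. Their mass outside radius $r$ is at most $\sum_{r_l>r}2^{-l-1}\tau(r_l)\le\tau(r)$. The bounds on the modulus and on the logarithmic moment follow by summing (7).

For (6), fix $s$ and $J$. The function $cf_0+\sum_{l\le J}g_l$ has bounded support. The remaining terms are positive on at most a fraction $2^{-J}$ of any coordinate cube of side at least $1$. Therefore

$$\limsup_{t\to\infty}\sup_v\mathbf P\{f(tX+v)>0\}\le\mathbf P(X\notin[-s,s]^d)+(2s)^d2^{-J}\sup f.$$

Let $J\to\infty$ and then $s\to\infty$. □

Since $\lambda\le d$, for each $l$ there are arbitrarily large $r_l$ such that $\rho_l=\tau(r_l)$ satisfies $\omega(\rho_l^l)>r_l^{-d-1/l}$. Define

$$h_l=2^{-l}r_l^{-d-1/l},\qquad g_l(z)=h_l\,\varphi_l(z)\min\bigl(1,(r_l-|z|)^+\bigr).$$

By concavity of $\omega$,

$$|g_l(z)-g_l(z')|\le2h_l\min\bigl(1,|z-z'|/\rho_l^l\bigr)\le2^{1-l}\omega(|z-z'|).$$

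Also

$$\int g_l\le8l\rho_l(2r_l)^dh_l=2^{d+3-l}\,l\,r_l^{-1/l}\tau(r_l).$$

Choose $r_l$ so large that the hypotheses of Lemma 4 hold and $r_l^{1/l}\ge l(2l)^{ld}2^{l^2}$. Apply that lemma with $f_0$ positive on the closed unit ball, so that $f\ge c_0>0$ there. The entropy of $f$ is finite by Lemma 1.

Given a sample, take $l\ge n$ with $|x_i-x_1|\le l$ for all $i$, and put $t=r_l/(2l)$. By Lemma 3, a common shift of length at most $1$ along the first axis carries the points $t(x_i-x_1)$ to points $z_i$ where $\varphi_l=1$. Then $|z_1|\le1$ and $|z_i|\le r_l-1$. The likelihood at this parameter is at least

$$c_0t^{nd}h_l^{n-1}=c_0(2l)^{-nd}2^{-l(n-1)}r_l^{d-(n-1)/l}\ge c_0l.$$

Letting $l\to\infty$ completes the proof. □

REMARK. Let $d=1$. Then (6) gives (2) with limit $1$ for every $\alpha$, and $\tau$ may decrease as fast as we please if $\omega$ is chosen accordingly. Take Zaman's normalization $b(\theta)=\log t$ on $G=\{t\ge t_0\}$, with $t_0$ large. The function $y/b$ is bounded above by the integrable function $1+\log(\sup f/f(X))$. By (6), $\sup_GT_m(y/b,\theta)\to-\infty$. Yet $\sup_GS_n(y/b,\theta)>0$ for every $n$, so (1) fails for $y/b$. The proof of Zaman's Theorem 6 breaks down in his Lemma 6, which treats $y/b$ as extending continuously to the one-point compactification of this region.

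**5. Inconsistency when the maximum exists.** In the examples of Bahadur (1958), maximizers escape to the boundary of a specially constructed family; see also Le Cam (1990). We now produce this behavior with location and scale alone.

THEOREM 3. *Consider the location-scale family on the line, and suppose $\lambda<1$. There is $f\in\mathscr F(\omega,\tau)$ with finite entropy, satisfying (6), such that $L_n$ attains its maximum whenever $n\ge3$ and the observations are distinct. With probability 1, every sequence of maximizers has $\hat\sigma_n\to0$.*

PROOF. Fix $\alpha>0$ with $\lambda<1-\alpha$. For each $l$ there are arbitrarily large $r_l$ with $\omega(\tau(r_l)^l)>r_l^{-1+\alpha}$. Put

$$\rho_l=\tau(r_l)r_l^{-\alpha/(4l)},\qquad R_l=r_l^{1-\alpha/2},\qquad M_l=r_l/2,$$

and let $W_l$ be the interval with center $M_l$ and radius $(l+1)R_l$. With $q(u)=4/(1+u^2)$ and $\chi_l(u)=\min(1,(l+1-|u|)^+)$, define

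$$g_l(z)=\frac{1+1/l}{R_l}\,(q\chi_l)\Bigl(\frac{z-M_l}{R_l}\Bigr)\varphi_l(z).$$

This function is bounded by $8/R_l$, has Lipschitz constant at most $24\rho_l^{-l}/R_l$, and has integral at most $128\,l(l+1)\rho_l$. By concavity, $\omega(\rho_l^l)>r_l^{-1+3\alpha/4}=r_l^{\alpha/4}/R_l$. So the hypotheses of Lemma 4 hold when $r_l$ is large.

Starting from $r_0=2$, we may also arrange that $R_l\ge8l$, $W_l\subset(r_{l-1},r_l)$ and $r_{l-1}+|W_l|=o(r_l)$. Apply Lemma 4 with $f_0(z)=(1-|z|)^+$. Then $f\le1$ and

$$\mathbf E\log q(X)\ge\log4-\log2-\tfrac12>0.\tag{8}$$

Fix $n\ge3$ distinct observations and put $\Lambda(t,v)=\prod_itq(tX_i+v)$. As $t\to\infty$, $\Lambda=O(t^{2-n})$ uniformly in $v$. It follows that $\Lambda\to0$ as $\theta\to\infty$, so $\Lambda$ has a maximum $\Lambda^*$, attained at some $(t^*,v^*)$.

Take $l\ge n$ with $|t^*X_i+v^*|\le l-1$ for all $i$. Choose $|u|\le1$ so that $\varphi_l=1$ at all the points $M_l+R_l(t^*X_i+v^*)+u$. Since $\log q$ has Lipschitz constant $1$,

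$$\sup_\Theta L_n\ge\bigl((1+1/l)e^{-1/R_l}\bigr)^n\Lambda^*>\Lambda^*.\tag{9}$$

Now let $\theta\to\infty$ along a sequence on which $L_n$ is bounded away from zero. Then $t$ is bounded away from zero. Hence the largest index $l$ for which $W_l$ contains one of the points $tX_i+v$ tends to infinity. Any point outside $W_l$ lies in $[-1,r_{l-1}]$. If there were such a point, the smallest distance among the $n$ points would be $o(r_l)$ and the largest at least $r_l/3$. The ratio of these distances is positive and does not depend on $\theta$, so eventually all the points lie in $W_l$. Then $L_n\le(1+1/l)^n\Lambda^*$. We conclude that $\limsup_{\theta\to\infty}L_n\le\Lambda^*$, and by (9) the maximum is attained.

Finally, $\Lambda^*\ge\prod_iq(X_i)$. By (8) and (9), $\liminf_nn^{-1}\log\max L_n>0$ almost surely. For each integer $t_0\ge1$, Lemma 1 and the remark following it give

$$\limsup_nn^{-1}\log\sup_{t\le t_0,\,v}L_n\le\mathbf E\log f(X)\le0.$$

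Thus all maximizers eventually have $t>t_0$. □

**6. Application to regression: the exact sample size.** We now determine how many observations are needed for the likelihood to be bounded. Let

$$Y_i=w_i\cdot\beta_0+\sigma_0X_i,\qquad i=1,\dots,n,$$

where the $X_i$ are real, $n>k\ge1$, and the $w_i\in\mathbf R^k$ are fixed. We assume the design is in *general position*: any $k$ of the $w_i$ are linearly independent. Location and scale is the case $k=1$, $w_i=1$. The profile likelihood is

$$L^*(\sigma)=\sup_\beta\ \sigma^{-n}\prod_{i=1}^nf\Bigl(\frac{Y_i-w_i\cdot\beta}\sigma\Bigr).$$

For $\gamma,p>0$, let $\nu$ be the largest integer less than $\gamma$. Let $\mathscr H(\gamma,p)$ be the set of densities such that $f,\dots,f^{(\nu)}$ are bounded, $f^{(\nu)}$ is Hölder of order $\gamma-\nu$, and $\mathbf E|X|^p<\infty$. Define

$$e_1=\dots=e_k=1+p,\qquad e_{k+1}=1+\frac p{1+\gamma},\qquad e_{j+k+1}=\frac{e_j}{1+\gamma}\quad(j\ge1),$$

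and put

$$\kappa_n=e_1+\dots+e_n-np.$$

THEOREM 4. (a) *For every $f\in\mathscr H(\gamma,p)$, almost surely $L^*(\sigma)=o(\sigma^{-\kappa_n})$ as $\sigma\to0$. If $\kappa_n\le0$, the likelihood almost surely attains its maximum.*

(b) *Given $k$ and a positive function $\eta(\sigma)$ tending to $0$ with $\sigma$, there is $f\in\mathscr H(\gamma,p)$ such that, for every $n>k$ and every design in general position, almost surely*

$$\limsup_{\sigma\to0}\frac{L^*(\sigma)}{\eta(\sigma)\,\sigma^{-\kappa_n}}=\infty.$$

*Consequently the maximum exists almost surely for every $f\in\mathscr H(\gamma,p)$ if and only if $\kappa_n\le0$.*

REMARK. The $e_j$ are nonincreasing and summable, so $\kappa_n\le0$ exactly when $n$ is at least some $N(k,\gamma,p)$. For $k=\gamma=p=1$, the values $\kappa_2,\dots,\kappa_7$ are

$$\tfrac32,\quad\tfrac32,\quad\tfrac54,\quad\tfrac34,\quad\tfrac18,\quad-\tfrac58,$$

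so $N(1,1,1)=7$. Similarly $N(1,1,2)=4$, and $N\sim(k+1)(1+1/\gamma)/p$ as $p\to0$.

For comparison, Student errors with $p$ degrees of freedom give the exponent $k-p(n-k)$, which comes from fitting $k$ observations exactly [see Fernández and Steel (1999)]. Our exponent exceeds this by $e_{k+1}+\dots+e_n$, which is the gain from placing the other residuals on peaks.

PROOF. Put $a_j=1+p-e_j$ and $s_j=a_1+\dots+a_j$, with $s_0=0$, so that $\kappa_n=n-s_n$. The $a_j$ are nondecreasing and vanish for $j\le k$. Moreover

$$(1+\gamma)a_{k+1}=\gamma p,\qquad(1+\gamma)a_j=a_{j-k-1}+\gamma(1+p)\quad(j>k+1).\tag{10}$$

Summing gives

$$(1+\gamma)s_j=s_{j-k-1}+\gamma\bigl[(1+p)(j-k)-1\bigr]\quad(j>k).\tag{11}$$

Write $t=1/\sigma$, $v=-\beta/\sigma$ and $z_i=tY_i+w_i\cdot v$. Almost surely any $k+1$ of the vectors $(Y_i,w_i)$ are linearly independent. So any $k+1$ of the $z_i$ are linear coordinates for $(t,v)\in\mathbf R^{k+1}$. Hence there is a finite random $\Gamma\ge1$ such that, for all $(t,v)$,

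$$|t|+\max_{i\le n}|z_i|\le\Gamma\max_{i\in J}|z_i|\quad\text{whenever }|J|=k+1.\tag{12}$$

By linearity, (12) also applies to increments.

To prove (a), let $R\ge1$ run through the powers of $2$. For $S\subset\{1,\dots,n\}$ define

$$I_S(R)=\int_{R/2}^{4R}\!\int_{\mathbf R^k}\prod_{i\in S}f(z_i)\,dv\,dt,\qquad U_j(R)=\max_{|S|=j}\ \sup_{R\le t\le2R,\ v}\ \prod_{i\in S}f(z_i),$$

with $U_0=1$.

LEMMA 5. *If $|S|=j>k$, then $I_S(R)=o(R^{1-(1+p)(j-k)})$ almost surely.*

PROOF. Fix a constant $c$. On $\{\Gamma\le c\}$, (12) shows that all but at most $k$ of the $z_i$ satisfy $|z_i|\ge R/(2c)$ when $t\ge R/2$. The integrand is then at most

$$\sum_{J\subset S,\ |J|=k}\ \prod_{i\in J}f(z_i)\prod_{i\in S\setminus J}f(z_i)I\{|z_i|\ge R/(2c)\}.$$

Put $\pi(R)=R^p\,\mathbf P(|X|\ge R/(2c))$. The $Y_i$ are independent with bounded densities. Taking the expectation over each $Y_i$ with $i\in S\setminus J$ therefore gives a factor $O(R^{-1-p}\pi(R))$, uniformly in $(t,v)$. The integral of $\prod_{i\in J}f(z_i)$ over $v$ is a constant. Thus

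$$\mathbf E\bigl[I_S(R)\,I\{\Gamma\le c\}\bigr]=O\bigl(R^{1-(1+p)(j-k)}\pi(R)^{j-k}\bigr).$$

Since $\mathbf E|X|^p<\infty$, we have $\sum_R\pi(R)<\infty$. So the normalized integrals are almost surely summable on $\{\Gamma\le c\}$. Let $c\to\infty$. □

LEMMA 6. *For $k<j\le n$ there is a finite random $c$, independent of $R$, with*

$$U_j(R)^{1+\gamma}\le c\,U_{j-k-1}(R)\max_{|S|=j}I_S(R)^\gamma.$$

PROOF. We first note that there is $\zeta>0$ such that every polynomial $Q$ on $[-1,1]^{k+1}$ of degree at most $\nu$, with $Q(0)=1$, satisfies $|Q|\ge2\zeta$ outside a fraction $1/(2n)$ of the cube. Otherwise, dividing by supremum norms and passing to a limit would give a nonzero polynomial vanishing on a set of positive measure.

Fix $S$ with $|S|=j$, and a point with $R\le t\le2R$ at which $h_i=f(z_i)>0$ for all $i\in S$. Let $J\subset S$ index the $k+1$ smallest $h_i$. For $u\in[-1,1]^J$, displace the coordinates $z_i$, $i\in J$, by $\varepsilon h_i^{1/\gamma}u_i$. By (12) and the choice of $J$, every $z_i$ with $i\in S$ moves by at most $\Gamma\varepsilon h_i^{1/\gamma}$. Also $t$ moves by at most $\Gamma\varepsilon(\sup f)^{1/\gamma}$.

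By Taylor's theorem, the new value of $f(z_i)/h_i$ is within $O((\Gamma\varepsilon)^\gamma)$ of a polynomial in $u$ of the kind just described. Choose $\varepsilon$, independently of $R$ and of the point, so that this error is at most $\zeta$ and $t$ moves by at most $1/2$. On at least half the cube, all the new values satisfy $f(z_i)\ge\zeta h_i$.

Write $\Pi=\prod_{i\in S}h_i$. Integrating over the image of the cube gives, with $c'>0$ independent of $R$ and of the point,

$$I_S(R)\ge c'\,\Pi\prod_{i\in J}h_i^{1/\gamma}\ge c'\,\Pi\bigl(\Pi/U_{j-k-1}(R)\bigr)^{1/\gamma}.$$

This proves the lemma. □

For $j\le k$ we have $U_j=O(1)=O(R^{-s_j})$. By the two lemmas, (11) and induction, $U_j=o(R^{-s_j})$ for $j>k$. Since $L^*(1/t)\le(2R)^nU_n(R)$ for $R\le t\le2R$, the first assertion of (a) follows.

If $\kappa_n\le0$, then $L^*(\sigma)\to0$ both as $\sigma\to0$ and as $\sigma\to\infty$. For $\sigma$ in a compact subset of $(0,\infty)$, the likelihood tends uniformly to zero as $|\beta|\to\infty$, because $f$ vanishes at infinity. It is continuous, and almost surely positive at the true parameter, so it attains its maximum.

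We turn to (b). Let $\psi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. For each $l>k$ we will choose a large $R=R_l\ge l^2$. Put $\delta_j=R^{-a_j/\gamma}$ and

$$Z_{k+1}=\{-R,R\},\qquad Z_j=\bigl(l^{-3}\delta_{j-k-1}\mathbf Z\bigr)\cap[-2lR,2lR]\quad(k+1<j\le l).$$

Define

$$g_l(z)=\sum_{j=k+1}^l\delta_j^\gamma\sum_{x\in Z_j}\psi\Bigl(\frac{z-x}{\delta_j}\Bigr).$$

Since $a_j>a_{j-k-1}$ for $j>k+1$, the terms of each inner sum have disjoint supports when $R$ is large. The $j$th summand then has Hölder norm of order $\gamma$ bounded independently of $R$. Its support lies in $[-3lR,3lR]$. By (10), its integral is at most $8\delta_{k+1}^{1+\gamma}=8R^{-p}$ if $j=k+1$, and otherwise at most

$$20\,l^4R\,\delta_j^{1+\gamma}/\delta_{j-k-1}=20\,l^4R^{-p}.$$

We can therefore choose $c_l\in(0,1]$, independently of $R$, so that the Hölder norm, mass and $p$th moment of $c_lg_l$ are at most $2^{-l}$. For a suitable $c\ge1/8$, the function $f=c\psi+\sum_{l>k}c_lg_l$ belongs to $\mathscr H(\gamma,p)$.

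Fix a sample satisfying (12) and take $l\ge\max(n,\Gamma)$. Start at the point where $z_1=\dots=z_k=0$ and $z_{k+1}=\pm R$. Here $t\ne0$, since $w_1,\dots,w_k$ are independent. Choose the sign so that $t=\xi R$, where $\xi>0$ depends only on the sample and the design. By (12), all $|z_i|\le lR$.

Now for $j=k+2,\dots,n$ in turn, hold $z_{j-k},\dots,z_{j-1}$ fixed and move $z_j$ to the nearest point of $l^{-3}\delta_{j-k-1}\mathbf Z$. By (12), this moves $t$ and every $z_i$ by at most $l^{-2}\delta_{j-k-1}$. The total movement of each is at most $1$, so the lattice point chosen belongs to $Z_j$.

Once $z_i$ has been placed, it moves only at steps $j\ge i+k+1$, and at these steps $\delta_{j-k-1}\le\delta_i$. It therefore ends within $\delta_i$ of the point where it was placed. At the end,

$$f(z_i)\ge1/8\quad(i\le k),\qquad f(z_i)\ge c_lR^{-a_i}\quad(k<i\le n).$$

For large $l$ we also have $t\ge\xi R-1\ge R/l$. Hence

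$$L^*(1/t)\ge8^{-k}c_l^{\,n-k}\,t^nR^{-s_n}\ge c_l'\,t^{\kappa_n},\qquad c_l'=8^{-k}c_l^{\,l}\,l^{-s_l}.$$

The constant $c_l'$ does not depend on $R$, $n$, the design or the sample. Choose $R_l$ so large that $\eta(\sigma)\le c_l'/l$ for all $\sigma\le l/R_l$. The ratio in (b) is then at least $l$ at some $\sigma\le1/l$, for all large $l$. This proves (b).

The last assertion follows from (a), and from (b) with $\eta(\sigma)=1/\log(e+1/\sigma)$. □

**7. Concluding remarks.** Conditions such as (2) examine one parameter value at a time. By Theorem 2, even when each small-scale parameter gives zero likelihood to an observation with probability close to 1, some such parameters can fit the whole sample. The index $\lambda$ accounts for this. The tail bound limits the chance that an observation meets a distant peak, and the modulus of continuity limits the number of essentially different parameters that can be tried.

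Our criterion is exact for the classes $\mathscr F(\omega,\tau)$, but it does not characterize individual densities. The density of Example 2 has no moment of positive order, yet maximum likelihood is consistent for it. When $d=1$ and $\lambda=1$ we obtain an unbounded likelihood, but we have not decided whether the behavior in Theorem 3 can also occur. The exact sample size for the full affine family in dimension $d\ge2$ is also not determined here.
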